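\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}

\begin{document}

\title{Who Pays for Obvious Manipulations?\\ Comparative Statics of Quantile Stable Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In matching with contracts, each quantile stable mechanism other than the doctor-proposing DA is obviously manipulable in some market. We ask who bears the cost. Under substitutability and the law of aggregate demand, we prove that all quantile stable mechanisms are monotonic: when some doctors truncate their lists or leave, or some hospitals enter or expand, every other doctor weakly gains and every other hospital weakly loses. Three further results concern one-to-one markets. First, among mechanisms that depend only on mutually acceptable contracts and always select some quantile stable allocation, monotonicity characterizes the quantile stable mechanisms, up to rounding. Second, a doctor with an obvious manipulation always has one that harms no other doctor, although harmful ones exist for every non-extreme quantile. Third, among the stable, not obviously manipulable mechanisms that depend only on mutually acceptable contracts, there is one closest to any given quantile stable mechanism, and it is monotonic too.

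\bigskip
\noindent\emph{JEL classification:} C78, D47.

\bigskip
\noindent\emph{Keywords:} matching, contracts, quantile stable mechanisms, comparative statics, obvious manipulations, FKG inequality
\end{abstract}

\section{Introduction}

In a two-sided market with contracts, doctors and hospitals must settle who works where and on what terms. An allocation is \emph{stable} when nobody wants to drop a contract and no doctor and hospital both want to add one. Under standard assumptions each side has a favorite stable allocation, which is reached by a version of the Deferred Acceptance (DA) algorithm \citep{GS,HM}.

The \emph{quantile stable allocations} lie between these extremes. If a one-to-one market has $k$ stable allocations, giving every doctor the $j$-th best of her $k$ stable assignments produces another stable allocation \citep{TS,CEPY16}. The \emph{$q$-quantile stable mechanism} takes $j=\lceil kq\rceil$, and $q=1/2$ gives the median \citep{CEPY21}.

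\citet{APa} prove that for each $q>0$ there is a market where this mechanism is obviously manipulable in the sense of \citet{TM}. Their manipulation is a \emph{truncation}: a doctor deletes the end of her list. Their market has a second doctor, but she shares no hospital with the first, so nothing happens to her. We ask what happens to her in general. The question matters because one reason to fear manipulation is that sincere participants may pay for it, as they do under the Boston mechanism \citep{PS}.

For the two DA mechanisms the answer is classical: a doctor who truncates, or leaves, helps the other doctors and hurts the hospitals. For other quantiles this is far from clear. A doctor's assignment depends on the \emph{proportion} of stable allocations at which she does well, and a truncation can destroy some stable allocations and create others.

Our main result, Theorem \ref{mono}, is that the classical comparative statics hold at every quantile. It covers many-to-many markets with contracts under substitutability and the law of aggregate demand, and it applies to truncation, entry, exit and changes of capacity. The proof places the stable allocations of the two markets in a single distributive lattice and applies a correlation inequality there.

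The remaining results concern one-to-one markets and \emph{regular} mechanisms, those that depend only on the mutually acceptable contracts. Theorem \ref{char} is a converse. If a regular mechanism always selects some quantile stable allocation and has these comparative statics, then it uses the same $q$ in all markets, with one of two rounding conventions. Theorem \ref{pays} answers the opening question. A doctor who has an obvious manipulation always has one whose whole cost falls on hospitals, although for $0<q<1$ other obvious manipulations can harm a truthful doctor. Theorem \ref{repair} constructs the regular, stable and not obviously manipulable mechanism closest to a given quantile stable mechanism, and shows that it keeps the comparative statics.

Earlier comparative statics are of three kinds. Some concern the extreme stable allocations \citep{KC,GSo,Cr,HM,CY}. Some find, for each stable allocation of one market, a better or worse one in the other \citep{BR,CY,CKK}. Others apply to every stable mechanism but only to particular agents \citep{RS,Ro}. These conclusions do not compare proportions of stable allocations, and we know of no earlier result that signs the effect on all agents for a non-extreme quantile. On the strategic side, \citet{GF} show that, without contracts, profitable lies by the receiving side of DA harm nobody on that side. Obvious manipulations with contracts are studied further by \citet{APb} and \citet{AMP}.

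Section \ref{model} sets up the model, and Section \ref{results} contains the results and their proofs.

\section{Model}\label{model}

There are infinitely many potential doctors and hospitals, and infinitely many potential contracts for each doctor-hospital pair. A contract $x$ has a doctor $x_D$ and a hospital $x_H$. For a set $A$ of contracts, $A_i$ denotes those involving agent $i$.

A \textbf{market} $M$ consists of a finite set $\X$ of contracts and, for each agent $i$ involved in $\X$, a choice function with $C_i(A)=C_i(A_i)\subseteq A_i$ for all $A\subseteq\X$. We always assume that, for $B\subseteq A$,
\[
C_i(A)\cap B\subseteq C_i(B)\qquad\text{and}\qquad |C_i(B)|\le |C_i(A)|.
\]
These conditions are \textbf{substitutability} and the \textbf{law of aggregate demand} (LAD). Together they imply \textbf{consistency}: if $C_i(A)\subseteq B\subseteq A$, then $C_i(B)=C_i(A)$. The functions $C_D(A)=\bigcup_d C_d(A)$ and $C_H(A)=\bigcup_h C_h(A)$ inherit all three properties. Following \citet{Bl}, agent $i$ \textbf{weakly prefers} $Y$ to $Y'$ if $C_i(Y\cup Y')=Y_i$.

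A set $Y\subseteq\X$ is a \textbf{stable allocation} if $C_D(Y)=C_H(Y)=Y$ and no $x\in\X\setminus Y$ blocks it, where $x$ \textbf{blocks} $Y$ if $x\in C_D(Y\cup\{x\})\cap C_H(Y\cup\{x\})$.

A market is \textbf{one-to-one} if each agent $i$ has a list $P_i$ of acceptable contracts, in decreasing order of preference, and chooses the first available one. We also write $P_i$ for the strict preference and $R_i$ for the weak one. Being unmatched, denoted $\emptyset$, ranks below the listed contracts and above the others. Here an \textbf{allocation} is a set with at most one contract per agent. A \textbf{truncation} of a list is an initial segment of it, possibly empty or complete. A contract is \textbf{mutually acceptable} if both of its agents list it.

In every market the stable allocations form a non-empty distributive lattice \citep{Al,Fl}, with
\[
Y\vee Y'=C_D(Y\cup Y')\qquad\text{and}\qquad Y\wedge Y'=C_H(Y\cup Y').
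\]
These two sets have the same union and intersection as $Y$ and $Y'$.\footnote{Apart from non-emptiness, these facts are also the case $M^1=M^0$ of Lemma \ref{lattice} and its proof.} Hence a doctor who weakly prefers one of $Y,Y'$ to the other receives her better assignment at $Y\vee Y'$ and her worse one at $Y\wedge Y'$. For hospitals it is the reverse. If $S$ is the set of stable allocations and $1\le j\le |S|$, the \textbf{$j$-th quantile stable allocation} is
\begin{equation}\label{quant}
X^{(j)}=\bigvee_{J\subseteq S,\ |J|=j}\ \bigwedge_{Y\in J}Y.
\end{equation}
If a doctor's stable assignments are totally ordered, as they are when she signs at most one contract, then \eqref{quant} gives her the $j$-th best of them, counted with multiplicity. So \eqref{quant} extends the usual definition.

A \textbf{mechanism} $\phi$ selects a set of contracts $\phi(M)$ in each market $M$ of its domain, and $\phi_i(M)$ is the assignment of agent $i$. It is \textbf{stable} if it always selects a stable allocation.

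\begin{definition}
In a market with $k$ stable allocations, the \textbf{$q$-quantile stable mechanism} $\phi^q$, $q\in[0,1]$, selects $X^{(j)}$ with $j=\max\{1,\lceil kq\rceil\}$. For $q\in[0,1)$, its variant $\phi^{q+}$ takes $j=\lfloor kq\rfloor+1$.
\end{definition}

Thus $\phi^0$ and $\phi^1$ are the doctor-proposing and hospital-proposing DA. The mechanisms $\phi^q$ and $\phi^{q+}$ can differ only when $kq$ is an integer.

For markets $M$ and $M'$ with the same contracts, write $M\succeq M'$ if
\[
C_d(A)\subseteq C'_d(A)\quad\text{and}\quad C_h(A)\supseteq C'_h(A)\qquad\text{for all $d$, $h$ and $A\subseteq\X$.}
\]
In words, doctors demand less and hospitals demand more in $M$. In one-to-one markets this says that each $P_d$ is a truncation of $P'_d$ and each $P'_h$ is a truncation of $P_h$. An absent agent can be modeled as one who chooses nothing, so passing from $M'$ to $M$ covers the exit of doctors and the entry of hospitals. It also covers an increase in the quota of a hospital with responsive preferences.

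\begin{definition}
A mechanism $\phi$ is \textbf{monotonic} if, whenever $M\succeq M'$, every doctor with the same choice function in both markets weakly prefers $\phi(M)$ to $\phi(M')$, and every such hospital weakly prefers $\phi(M')$ to $\phi(M)$.
\end{definition}

The remaining notions are for one-to-one markets. Let $\widehat M$ be obtained from $M$ by deleting the contracts that are not mutually acceptable. A mechanism is \textbf{regular} if $\phi(M)=\phi(\widehat M)$ for all $M$. All $\phi^q$ and $\phi^{q+}$ are regular.

Fix $\X$ and the hospitals' lists $P_H$, which are public. The \textbf{option set} of a report $P'_d$ consists of the assignments that $d$ obtains with it as the other doctors' lists vary. Given her true list $P_d$, the \textbf{worst case} and \textbf{best case} of $P'_d$ are the $P_d$-worst and $P_d$-best elements of this set.

\begin{definition}[\citealp{TM}]
A report $P'_d$ is an \textbf{obvious manipulation} at $P_d$ if its worst case is strictly better than that of $P_d$, or its best case is strictly better than that of $P_d$.\footnote{Either condition implies that $P'_d$ is profitable against some lists of the other doctors.} A mechanism is \textbf{not obviously manipulable (NOM)} if it has no obvious manipulation for any $\X$ and $P_H$.
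\end{definition}

\section{Results}\label{results}

\subsection{Comparative statics}

Two markets with $M\succeq M'$ may have no stable allocation in common. Nevertheless, their stable allocations fit together in one lattice. The proof carries the argument of \citet{Fl} from one market to two.

\begin{lemma}\label{lattice}
Let $M^1\succeq M^0$ have sets of stable allocations $S^1$ and $S^0$. Then $L=(S^1\times\{1\})\cup(S^0\times\{0\})$ is a distributive lattice under the commutative operations given, for $s\ge t$, by
\[
(Y,s)\vee(Y',t)=\bigl(C^s_D(Y\cup Y'),s\bigr),\qquad
(Y,s)\wedge(Y',t)=\bigl(C^t_H(Y\cup Y'),t\bigr).
\]
\end{lemma}

\begin{proof}
Call $(A,B,s)$ a \emph{certificate} for $Y$ if
\[
A\cup B=\X\qquad\text{and}\qquad C^s_D(A)=C^s_H(B)=A\cap B=Y.
\]
We first check that $Y\in S^s$ if and only if $Y$ has such a certificate. If it has one, consistency gives $C^s_D(Y)=C^s_H(Y)=Y$. Each $x\notin Y$ lies in $A$ or in $B$, so $C^s_D(Y\cup\{x\})=Y$ or $C^s_H(Y\cup\{x\})=Y$, and $x$ does not block. Conversely, given $Y\in S^s$, put
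\[
A=Y\cup\{x\in\X: x\notin C^s_D(Y\cup\{x\})\},\qquad B=Y\cup(\X\setminus A).
\]
By stability, $x\notin C^s_H(Y\cup\{x\})$ for each $x\in B\setminus Y$. Substitutability now gives $C^s_D(A)\subseteq Y$ and $C^s_H(B)\subseteq Y$, and consistency turns both inclusions into equalities.

Let $(A,B,s)$ and $(A',B',t)$ be certificates for $Y$ and $Y'$, with $s\ge t$. Put $Z=(A\cup A')\cap B\cap B'$, and note that $Z\subseteq Y\cup Y'$. We claim that
\begin{equation}\label{incl}
C^s_D(A\cup A')\subseteq Z\subseteq C^s_H(B\cap B').
\end{equation}
Take $x\in C^s_D(A\cup A')$. If $x\in A'$, then $x\in C^s_D(A')\subseteq C^t_D(A')=Y'\subseteq B'$. If $x\notin A'$, then $x\in B'$ because $A'\cup B'=\X$. In the same way $x\in B$, so $x\in Z$. Next take $x\in Z$. Either $x\in Y=C^s_H(B)$ or $x\in Y'=C^t_H(B')\subseteq C^s_H(B')$. In both cases substitutability gives $x\in C^s_H(B\cap B')$. This proves \eqref{incl}. By LAD,
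\[
|Y|=|C^s_D(A)|\le|C^s_D(A\cup A')|\le|Z|\le|C^s_H(B\cap B')|\le|C^s_H(B)|=|Y|.
\]
So equality holds throughout \eqref{incl}, and $(A\cup A',B\cap B',s)$ is a certificate for $Z$. Since $Z\subseteq Y\cup Y'\subseteq A\cup A'$, consistency gives $Z=C^s_D(Y\cup Y')$.

Exchanging the two sides and the two certificates shows that $(A\cap A',B\cup B',t)$ is a certificate for $Z'=A\cap A'\cap(B\cup B')$, and that $Z'=C^t_H(Y\cup Y')$. The definitions of $Z$ and $Z'$ also give $Z\cup Z'=Y\cup Y'$ and $Z\cap Z'=Y\cap Y'$.

The certificates therefore form a sublattice of the distributive lattice $2^{\X}\times2^{\X}\times\{0,1\}$, where the second factor is ordered by reverse inclusion. The map $(A,B,s)\mapsto(A\cap B,s)$ sends this sublattice onto $L$ and carries its operations to those in the statement. The axioms of a distributive lattice are identities, so they pass to $L$.
\end{proof}

We use the following case of the FKG inequality \citep{FKG}. If $U$ and $V$ are upward closed subsets of a finite distributive lattice $L$, then
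\begin{equation}\label{fkg}
|U\cap V|\,|L|\ \ge\ |U|\,|V|.
\end{equation}
In the lattice of Lemma \ref{lattice}, being good for a given doctor and belonging to market $M^1$ are both upward closed properties. They are therefore positively correlated, and this is the comparison of proportions that we need.\footnote{Comparing two distributions on a lattice through such an inequality goes back to \citet{Ho}. The description of quantiles by counting thresholds is due to \citet{Ch}; see \citet{MN} for many-to-many markets.}

\begin{theorem}\label{mono}
For every $q\in[0,1]$, the mechanism $\phi^q$ is monotonic on the markets satisfying substitutability and LAD. More precisely, if $M^1\succeq M^0$ and $Y^s=\phi^q(M^s)$, then
\begin{equation}\label{strong}
C^1_D(Y^1\cup Y^0)=Y^1\qquad\text{and}\qquad C^0_H(Y^1\cup Y^0)=Y^0.
\end{equation}
\end{theorem}

\begin{proof}
Let $L$ be as in Lemma \ref{lattice}. Both equalities in \eqref{strong} say that $(Y^1,1)\ge(Y^0,0)$ in $L$. By Birkhoff's representation theorem, we may identify the elements of $L$ with subsets of a finite set $E$, so that $\vee$ and $\wedge$ become union and intersection. Fix $e\in E$. It suffices to show that if $(Y^0,0)$ contains $e$, then so does $(Y^1,1)$.

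Let $k_s=|S^s|$, and let $n_s$ be the number of elements of $S^s\times\{s\}$ that contain $e$. On $S^s\times\{s\}$ the operations of $L$ are those of the market $M^s$. So, by \eqref{quant}, the $j$-th quantile of $M^s$ contains $e$ if and only if $n_s\ge j$. Hence
\begin{equation}\label{thr}
(Y^s,s)\text{ contains }e\quad\Longleftrightarrow\quad n_s>0\ \text{ and }\ n_s/k_s\ge q.
\end{equation}
Let $U$ be the set of elements of $L$ that contain $e$, and let $V=S^1\times\{1\}$. Both are upward closed, so \eqref{fkg} gives $n_1(k_0+k_1)\ge(n_0+n_1)k_1$. That is, $n_1/k_1\ge n_0/k_0$. The conclusion follows from \eqref{thr}.
\end{proof}

\begin{remark}
Let $d$ sign at most one contract and have the same list in both markets. Taking $U=\{(Y,s):Y_d\,R_d\,x\}$ in the last step shows that, for $d$, the uniform lottery over $S^1$ first-order stochastically dominates the uniform lottery over $S^0$.
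\end{remark}

A designer could use quantile stable allocations in many other ways. She could take the second one whenever it exists, or let $q$ depend on the size of the market or on the preferences. For regular mechanisms, monotonicity rules out all such variation. The proof uses the two-agent market at the core of the example of \citet{APa} to measure the quantile chosen in every other market.

\begin{theorem}\label{char}
Let $\phi$ be a regular mechanism on the one-to-one markets that selects, in each market, one of its quantile stable allocations. Then $\phi$ is monotonic if and only if $\phi=\phi^q$ for some $q\in[0,1]$ or $\phi=\phi^{q+}$ for some $q\in[0,1)$.
\end{theorem}

\begin{proof}
Each $\phi^q$ is monotonic by Theorem \ref{mono}. So is $\phi^{q+}$, because on any two given markets it agrees with $\phi^r$ for all $r>q$ close enough to $q$.

Now let $\phi$ be monotonic. For a market $M$ with $k$ stable allocations, put
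\[
I(M)=\{q\in(0,1]:\phi^q(M)=\phi(M)\}.
\]
The allocations $X^{(1)},\dots,X^{(k)}$ are weakly decreasing and include $\phi(M)$. So $I(M)$ is a non-empty interval $(a_M,b_M]$ whose endpoints are multiples of $1/k$.

Let $N$ be a market with $\ell$ stable allocations and no agent in common with $M$, and let $M+N$ be their union. Its stable allocations are the unions of one from $M$ and one from $N$. For a doctor of $M$, each stable assignment is thus repeated $\ell$ times as often as in $M$, and $\lceil\lceil k\ell q\rceil/\ell\rceil=\lceil kq\rceil$. The same reasoning applies to $N$, so
\[
\phi^q(M+N)=\phi^q(M)\cup\phi^q(N)\qquad\text{for all }q\in(0,1].
\]
This identity also holds for $\phi$. Indeed, starting from $M+N$, obtain $M^+$ by emptying the lists of the doctors of $N$, and $M^-$ by emptying instead those of the hospitals of $N$. Then $M^+\succeq M+N\succeq M^-$, and regularity gives $\phi(M^+)=\phi(M^-)=\phi(M)$. By monotonicity, $\phi_d(M+N)=\phi_d(M)$ for each doctor $d$ of $M$, and symmetrically for $N$. Consequently,
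\begin{equation}\label{meet}
I(M)\cap I(N)=I(M+N)\neq\emptyset.
\end{equation}

Take any markets $M$ and $M'$, possibly with common agents, and let $\ell$ be the product of their numbers of stable allocations. Let $N$ have one new doctor and one new hospital, who list $\ell$ contracts in opposite orders. Each of these contracts is a stable allocation, so $I(N)=((j-1)/\ell,j/\ell]$ for some $j$. The endpoints of $I(M)$ and $I(M')$ are multiples of $1/\ell$. By \eqref{meet} both intervals meet $I(N)$, so both contain it. Hence $a_M<b_{M'}$ for all $M$ and $M'$.

Let $q=\sup_M a_M$, so that $a_M\le q\le b_M$ for all $M$. If the supremum is not attained, then $q\in I(M)$ for all $M$, and $\phi=\phi^q$. If it is attained, then $q<b_M$ for all $M$. Each $I(M)$ then contains all $r>q$ close enough to $q$, and $\phi=\phi^{q+}$.
\end{proof}

\subsection{Obvious manipulations}

From now on all markets are one-to-one. A set $T\subseteq\X_d$ is \textbf{safe} in $M$ if there is no allocation $Z$ of mutually acceptable contracts, none involving $d$, such that
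\begin{equation}\label{beat}
Z_{x_H}\,P_{x_H}\,x\qquad\text{for every }x\in T.
\end{equation}
We say that such a $Z$ \emph{beats} $T$. The empty set is never safe, and a contract that is unacceptable to its hospital has no effect on safety. If the whole list of $d$ is safe, she is matched at every stable allocation, since a stable allocation leaving her unmatched would beat her list.\footnote{Without contracts, conditions of this kind appear in \citet{TM} and \citet{DHV}. The one-contract reports in the next proof are also used by \citet{APb}.}

The \textbf{guarantee} $g_d(M)$ is the last contract of the shortest safe truncation of $P_d$, or $\emptyset$ if no truncation is safe. Note that $g_d(M)=g_d(\widehat M)$. Given $\X$, $P_H$ and $P_d$, let $\underline g_d$ be the guarantee when the other doctors list all their contracts, and $\overline g_d$ the guarantee when they list none. Then $g_d(M)\,R_d\,\underline g_d$ whatever they list. Also, $\overline g_d$ is the best mutually acceptable contract of $d$, or $\emptyset$ if she has none.

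\begin{lemma}\label{cases}
Fix a stable mechanism, $\X$, $P_H$ and a true list $P_d$. No report has a worst case better than $\underline g_d$ or a best case better than $\overline g_d$. Each bound is attained by a truncation of $P_d$.
\end{lemma}

\begin{proof}
The set $T=\{x\in\X_d:x\,P_d\,\underline g_d\}$ is not safe when the others list everything. Let $Z$ beat it, and let each doctor $e\neq d$ list only $Z_e$. Suppose that, for some report of $d$, a stable allocation gives her $x\in T$. Then $x$ is acceptable to $x_H$, so $Z_{x_H}$ is a contract by \eqref{beat}. Its doctor is unmatched, so it blocks, a contradiction. This proves the first bound. If $\underline g_d=\emptyset$, the report $P_d$ attains it. Otherwise the truncation ending at $\underline g_d$ is safe whatever the others list, and so attains it.

The second bound holds because hospitals sign only acceptable contracts. If $\overline g_d=\emptyset$, the report $P_d$ attains it. Otherwise, let $d$ end her list at $\overline g_d$ and let the others list nothing. The only stable allocation is then $\{\overline g_d\}$.
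\end{proof}

\begin{theorem}\label{pays}
Consider $\phi^q$ on one-to-one markets.
\begin{enumerate}
\item[(i)] A doctor who has an obvious manipulation has one that is a truncation. If any set of doctors truncate their lists, no other doctor is worse off and no hospital is better off.
\item[(ii)] There is a market in which a profitable misreport by one doctor strictly harms another doctor if and only if $0<q<1$. In that case the misreport can be taken to be an obvious manipulation, in a market with two doctors and two hospitals.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma \ref{cases} and Theorem \ref{mono}.

For (ii), first let $0<q<1$. Choose an integer $a>2/q$. Since $aq/(a-1+q)>q$, there are positive integers $b$ and $c$ such that $r=c/b$ satisfies
\[
r<q\le\frac{ar}{a-1+r}.
\]
Let $x^1,\dots,x^a$ be contracts between $d_1$ and $h_1$, let $w^1,\dots,w^b$ be contracts between $d_2$ and $h_2$, and let $z$ be a contract between $d_2$ and $h_1$. The lists are
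\begin{align*}
P_{d_1}&=x^1,\dots,x^a, & P_{h_1}&=x^a,\dots,x^2,z,x^1,\\
P_{d_2}&=w^1,\dots,w^c,z,w^{c+1},\dots,w^b, & P_{h_2}&=w^b,\dots,w^1.
\end{align*}
At a stable allocation $h_2$ is matched, or else $w^1$ blocks. Then $h_1$ is matched to $d_1$, or else $x^1$ blocks. An allocation $\{x^i,w^j\}$ can be blocked only by $z$, which happens exactly when $i=1$ and $j>c$. So there are $k=(a-1)b+c$ stable allocations.

Doctor $d_2$ signs one of $w^1,\dots,w^c$ in $ac\ge kq$ of them, so $\phi^q$ gives her one of these contracts. Doctor $d_1$ signs $x^1$ or $x^2$ in $b+c$ of them, and
\[
\frac{b+c}{k}=\frac{1+r}{a-1+r}\le\frac2a<q.
\]
So $\phi^q$ gives $d_1$ a contract worse than $x^2$. If she lists only $x^2$, she obtains it whatever $d_2$ reports, since $x^2\,P_{h_1}\,z$. This report is therefore profitable, and it is an obvious manipulation. When $d_2$ is truthful, the stable allocations become $\{x^2,w^j\}$ for $j=1,\dots,b$. As $\lceil bq\rceil>c$, doctor $d_2$ is strictly worse off.

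For $q=0$ there is no profitable misreport \citep{HM}. For $q=1$ the claim is the theorem of \citet{GF}, and we check by the usual decomposition argument that it survives contracts \citep[compare][]{Ba}. Let $Y$ and $Y'$ be the outcomes before and after a profitable misreport. Let $F$ be the set of doctors who truly and strictly prefer $Y$, all of whom are truthful, and let $G$ be the set of hospitals that strictly prefer $Y'$. Stability of $Y'$ implies that $Y$ matches $F$ into $G$, and stability of $Y$ implies that $Y'$ matches $G$ into $F$. So both match $F$ onto $G$.

Give the doctors in $F$ their contracts in $Y'$ and the other doctors their contracts in $Y$. In the resulting allocation all contracts are truly acceptable, and every hospital has the better of its two assignments. A contract blocking it under the true lists would block $Y'$ under the reported lists if its doctor is in $F$, and would block $Y$ otherwise. So this allocation is stable. Since $Y$ is hospital-optimal, $G$ is empty, and so is $F$.
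\end{proof}

Since truncations harm no other doctor, the designer may carry out the relevant ones on the doctors' behalf. Let $M^*$ be obtained from $M$ by ending each list $P_d$ at $g_d(M)$, leaving it unchanged if $g_d(M)=\emptyset$. We claim that
\begin{equation}\label{star}
Y\text{ is stable in }M^*\iff Y\text{ is stable in $M$ and }Y_d\,R_d\,g_d(M)\text{ for all }d.
\end{equation}
The implication from right to left is immediate. For the converse, a doctor with $g_d(M)\neq\emptyset$ has a safe list in $M^*$, so she is matched at $Y$. Thus $Y_d\,R_d\,g_d(M)$ for all $d$, and any contract blocking $Y$ in $M$ would also block it in $M^*$. We can therefore define two stable mechanisms by
\[
\sigma(M)=\phi^1(M^*)\qquad\text{and}\qquad\psi^q(M)=\phi^q(M)\vee\sigma(M).
\]

\begin{theorem}\label{repair}
On one-to-one markets, the following hold for every $q\in[0,1]$.
\begin{enumerate}
\item[(i)] A regular stable mechanism $\chi$ is NOM if and only if $\chi_d(M)\,R_d\,\sigma_d(M)$ for all $M$ and $d$.
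\item[(ii)] The mechanism $\psi^q$ is regular, stable, NOM and monotonic.
\item[(iii)] If $\chi$ is regular, stable and NOM, then $\psi^q_d(M)$ lies weakly between $\phi^q_d(M)$ and $\chi_d(M)$ in the order $P_d$, for all $M$ and $d$.
\item[(iv)] If each doctor-hospital pair has at most one mutually acceptable contract in $M$, then $\psi^q(M)=\phi^q(M)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The allocation $\sigma(M)$ is the doctors' worst stable allocation in $M^*$. By \eqref{star}, the stated condition is thus equivalent to $\chi_d(M)\,R_d\,g_d(M)$ for all $M$ and $d$. If this holds, the worst case of truth-telling is at least $\underline g_d$ and its best case is at least $\overline g_d$. So $\chi$ is NOM by Lemma \ref{cases}. Conversely, let $\chi$ be NOM. In $\widehat M$ all doctors list all their contracts, so there $\underline g_d=g_d(\widehat M)=g_d(M)$. Lemma \ref{cases} gives $\chi_d(\widehat M)\,R_d\,g_d(M)$, and $\chi(M)=\chi(\widehat M)$ by regularity.

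(ii) Since $g_d(M)=g_d(\widehat M)$, both $\sigma$ and $\psi^q$ are regular. So $\psi^q$ is NOM by (i). It gives each doctor the better, and each hospital the worse, of the assignments under $\phi^q$ and $\sigma$. By Theorem \ref{mono}, it remains to prove that $\sigma$ is monotonic. Let $M\succeq M'$.

First, a set $T\subseteq\X_d$ that is safe in $M'$ is safe in $M$. Suppose that $Z$ beats $T$ in $M$, and let $Z'$ consist of the contracts of $Z$ that their hospitals accept in $M'$. These are mutually acceptable in $M'$. Take $x\in T$ and $h=x_H$. If $x$ is not on $P'_h$, then $Z'_h\,P'_h\,x$ trivially. If it is, then so is $Z_h$, because $P'_h$ is an initial segment of $P_h$. Then $Z'_h=Z_h\,P'_h\,x$. So $Z'$ beats $T$ in $M'$.

Second, $M^*\succeq(M')^*$. The hospitals' lists are those of $M$ and $M'$. Let $T$ and $T'$ be the lists of a doctor $d$ in $M^*$ and $(M')^*$. Both are initial segments of $P'_d$, so we need only show $T\subseteq T'$. This is clear if $T'$ contains all of $P_d$. Otherwise $T'$ is a proper initial segment of $P_d$, and hence of $P'_d$. It is then safe in $M'$, hence in $M$, and $T\subseteq T'$ by the definition of $T$.

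Now apply \eqref{strong} with $q=1$ to $M^*\succeq(M')^*$. Every hospital with the same list in $M$ and $M'$ weakly prefers $\sigma(M')$. Let $d$ have the same list in $M$ and $M'$, and suppose that $\sigma_d(M')\,P_d\,\sigma_d(M)$. Since $\sigma_d(M)\,R_d\,g_d(M)$, the contract $\sigma_d(M')$ is on her list in $M^*$, and she chooses it there over $\sigma_d(M)$. This contradicts \eqref{strong}.

(iii) Either $\psi^q_d(M)=\phi^q_d(M)$, or (i) gives $\chi_d(M)\,R_d\,\sigma_d(M)=\psi^q_d(M)\,P_d\,\phi^q_d(M)$.

(iv) Let $Y=\phi^q(M)$, fix $d$, and put $T=\{x\in\X_d:x\,P_d\,Y_d\}$. If $x\in T$ is acceptable to its hospital $h$, stability gives $Y_h\,P_h\,x$. The contract $Y_h$ does not involve $d$, since otherwise $d$ and $h$ would have two mutually acceptable contracts. So $Y\setminus\X_d$ beats $T$, and $Y_d\,R_d\,g_d(M)$. By \eqref{star}, $Y$ is stable in $M^*$, and hence $Y\vee\sigma(M)=Y$.
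\end{proof}

These results qualify the trade-off between equity and incentives found by \citet{APa}. Moving away from the doctor-proposing DA within the quantile family sacrifices NOM, but the comparative statics survive. In one-to-one markets NOM can then be restored without losing them. The mechanism $\psi^{1/2}$ is stable, monotonic and NOM, and it departs from the median only in markets where every regular, stable and NOM mechanism must do so.

\end{document}
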